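\documentclass[11pt]{article}
\usepackage{geometry,natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Eb}{\mathbf{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Fastfood: Low Variance from a Frobenius Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fastfood replaces the dense Gaussian matrix behind random Fourier features
by a product of Hadamard, diagonal and permutation matrices. This makes the
features cheap but dependent. The main theorem of \citet{LSS} states that
the kernel estimate from $n$ such features still has variance $O(1/n)$.
Its proof bounds the correlation of each pair of features by analyzing the
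random permutation. We give a short elementary proof that removes this
analysis. The variance is controlled by the Frobenius norm of a correlation
matrix, and the construction supplies that matrix already diagonalized.

The proof also gives a stronger bound. The variance is at most three times
that of independent features, for all inputs and for any permutation, and
the factor three is optimal. With the random row scaling of Fastfood
included, the factor is at most four.
\end{abstract}

\section{Introduction}

A kernel method compares observations $x,x'\in\RR^d$ through an inner
product in a feature space. The standard example is the Gaussian RBF kernel
\begin{align*}
  k(x,x') = e^{-\|v\|^2/2} \quad\text{where}\quad v = (x-x')/\sigma .
\end{align*}
Its feature space has infinite dimension, so on large datasets it is common
to work with $n$ random features instead \citep{RR}. Evaluating independent
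features takes $O(nd)$ operations. The Fastfood construction of \citet{LSS}
takes $O(n\log d)$, because it generates features in blocks of $d$ that
share their randomness.

What does this sharing cost in accuracy? A block yields unbiased estimates
$\psi_1,\dots,\psi_d$ of $k(x,x')$, and the main theorem of
\citet[Theorem~9]{LSS} asserts that
\begin{align}
  \label{eq:original}
  \var[\psi_j] = \tau := \frac12\bigl(1-e^{-\|v\|^2}\bigr)^2
  \quad\text{and}\quad
  \var\Bigl[\sum_{j=1}^d \psi_j\Bigr] \le d\tau + d\,C(\|v\|),
\end{align}
where $C(\alpha) = 6\alpha^4\bigl(e^{-\alpha^2}+\alpha^2/3\bigr)$.
Independent estimates would give $d\tau$, so the second term is the price of
dependence. We prove \eqref{eq:original} from first principles, with
$C(\|v\|)$ replaced by the smaller quantity $2\tau$. The former grows like
$\|v\|^6$, whereas the latter never exceeds $1$.

\section{Related Work}

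\paragraph{Pairwise Decorrelation}
The simplest earlier proof of \eqref{eq:original} that we know is the
original one. \citet{LSS} condition on the non-Gaussian factors and express
the covariance of two features as a hyperbolic cosine of a correlation
$\rho$. They expand it with a Lagrange remainder. To bound $\Eb[\rho^2]$,
they take the columns on which two Hadamard rows agree, use the permutation
to turn these into a uniformly random half of the coordinates, and apply the
negative correlation of sampling without replacement. A fourth moment
estimate finishes the argument. We keep their conditioning, their covariance
formula and their use of a fourth moment, all derived below, and replace the
steps in between.

\paragraph{General Structured Matrices}
\citet{CS} treat Fastfood as one of a family of constructions described by
coherence parameters and chromatic numbers of associated graphs. For inputs
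in the unit ball and large dimension, they compare its moments with those of
independent features, up to additive errors.

\paragraph{Tail Bounds}
\citet[Theorem~11]{LSS} also prove a tail bound, by a separate argument that
combines Gaussian concentration with the flattening lemma of \citet{AC}.
\citet{MSW} remove its dependence on $\|v\|$ with the Brascamp--Lieb
inequality. Neither argument needs the permutation. Both lose a logarithmic
factor in $d$, so they do not give \eqref{eq:original}. We do not revisit
these tail bounds.

\paragraph{Gaussian Chaos}
For jointly Gaussian standard variables $X,Y$ with correlation $\rho$ and an
even square-integrable $f$, one has
$\cov[f(X),f(Y)]\le\rho^2\var[f(X)]$. This is a well-known form of the
inequality of \citet{Geb}; see \citet{NPY}. We need it only for the cosine,
where it can be read off a power series. The closest precedent for our
summation step is due to \citet[Section~3.3]{Wag}. In constructing a
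spherical embedding, he writes down the Fastfood correlation matrix
\eqref{eq:R}, without a permutation, and computes its Frobenius norm by
orthogonal invariance. He uses this to control an average of fourth Hermite
polynomials, and concludes with the flattening lemma at the cost of a
logarithm.

\paragraph{Summing over All Pairs}
Our contribution is to observe that this Frobenius identity, applied to the
cosine features and averaged over the random signs, proves the entire
variance theorem with an optimal constant. None of the results cited above
is assumed. Table~\ref{tab:compare} shows what changes in the proof.

\begin{table}[ht]
  \centering
  \begin{tabular}{l|ll}
    & \citet{LSS} & This paper \\ \hline
    Hyperbolic cosine & Taylor remainder estimate & $\rho^{2m}\le\rho^2$ \\
    Squared correlations & random subsets, pair by pair & one trace \\
    Permutation & uniformly random & arbitrary \\
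    Variance bound for a block & $d\tau+d\,C(\|v\|)$ & $3d\tau$
  \end{tabular}
  \caption{The two proofs of the variance theorem.}
  \label{tab:compare}
\end{table}

\section{Random Basis Functions}

\subsection{Random Kitchen Sinks}

A matrix $W\in\RR^{n\times d}$ defines the feature map
$\phi(x)=n^{-1/2}\bigl(\cos(Wx/\sigma),\sin(Wx/\sigma)\bigr)$, with both
functions applied coordinatewise. The resulting kernel estimate is
\begin{align}
  \label{eq:estimate}
  \hat k = \langle\phi(x),\phi(x')\rangle
  = \frac1n\sum_{j=1}^n \cos [Wv]_j .
\end{align}
\citet{RR} fill $W$ with independent standard Gaussians. Their estimate is
unbiased because of the formula for the Gaussian characteristic function,
\begin{align}
  \label{eq:char}
  \Eb[\cos Z] = e^{-\var[Z]/2}
  \quad\text{for every centered Gaussian variable } Z .
\end{align}

\subsection{Fastfood}

A Fastfood block is the $d\times d$ matrix
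\begin{align*}
  V = d^{-1/2} H G \Pi H B ,
\end{align*}
whose random factors are independent and are specified as follows.
\begin{description}
\item[Hadamard matrix $H$:] Its entries are $\pm1$, and $d^{-1/2}H$ is
  orthogonal. For fast multiplication one pads $d$ to a power of two and
  takes the Walsh--Hadamard matrix.
\item[Sign matrix $B$:] It is diagonal, with independent uniform signs
  $b_1,\dots,b_d$.
\item[Gaussian matrix $G$:] It equals $\diag(g)$ for a standard Gaussian
  vector $g\in\RR^d$.
\item[Permutation matrix $\Pi$:] \citet{LSS} draw it uniformly. We allow any
  distribution, including the constant choice $\Pi=I$.
\end{description}
The scaled variant of the block is $SV$, where
$S=\diag(r_1,\dots,r_d)/\|g\|$ and the $r_j$ are independent copies of
$\|g\|$, independent of everything else.\footnote{The definition of $S$ in
\citet{LSS} prints the exponent of $\|G\|_{\mathrm{Frob}}=\|g\|$ as $-1/2$.
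The rows of $V$ have length $\|g\|$, so the exponent that gives the intended
row lengths $r_j$ is $-1$.} When $n$ is a multiple of $d$, the matrix $W$
consists of $n/d$ independent blocks.

\section{Analysis}

\subsection{Low Variance}

The variance of a sum involves only the total of the covariances. We
therefore compute the total of the squared correlations directly, without
showing that any one of them is small.

\begin{theorem}
  \label{thm:main}
  Let $v\in\RR^d$ and $\psi_j=\cos[Vv]_j$, and let $\tau$ and $C$ be as in
  \eqref{eq:original}. Then $\Eb[\psi_j]=e^{-\|v\|^2/2}$ and
  $\var[\psi_j]=\tau$ for every $j$, and
  \begin{align*}
    \var\Bigl[\sum_{j=1}^d\psi_j\Bigr]
    \;\le\; 3d\tau \;\le\; d\tau + d\,C(\|v\|).
  \end{align*}
\end{theorem}

\begin{proof}
Write $v=\sqrt s\,w$ with $s=\|v\|^2$ and $\|w\|=1$, so that
$\tau=e^{-s}(\cosh s-1)$. Put $u=\Pi HBw$. Given $u$, the vector
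$z=Vv=\sqrt{s/d}\,H\diag(u)\,g$ is centered Gaussian with covariance $sR$,
where
\begin{align}
  \label{eq:R}
  R = d^{-1} H \diag(u_1^2,\dots,u_d^2)\, H^\top .
\end{align}
Its diagonal entries are $R_{jj}=\|u\|^2/d=1$, and so $|R_{jt}|\le1$. Its
eigenvalues are the $u_i^2$, since $d^{-1/2}H$ is orthogonal.

\medskip\noindent\textbf{Covariances}\quad
By \eqref{eq:char} we have $\Eb[\psi_j]=e^{-s/2}$. Next,
$2\psi_j\psi_t=\cos(z_j+z_t)+\cos(z_j-z_t)$, and $z_j\pm z_t$ has
conditional variance $2s(1\pm R_{jt})$. Thus \eqref{eq:char} also gives
$\Eb[\psi_j\psi_t\mid u]=e^{-s}\cosh(sR_{jt})$, and
\begin{align}
  \label{eq:cov}
  \cov[\psi_j,\psi_t]
  = e^{-s}\sum_{m\ge1}\frac{s^{2m}}{(2m)!}\,\Eb\bigl[R_{jt}^{2m}\bigr]
  \;\le\; \tau\,\Eb\bigl[R_{jt}^2\bigr].
\end{align}
For $j=t$ equality holds, which proves $\var[\psi_j]=\tau$.

\medskip\noindent\textbf{Summation}\quad
From the eigenvalues of $R$ we get
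$\sum_{j,t}R_{jt}^2=\tr R^2=\sum_i u_i^4=\|HBw\|_4^4$. Each coordinate of
$HBw$ is distributed as $\sum_i b_iw_i$. In its fourth power, only terms
containing every sign an even number of times have nonzero mean. Hence
\begin{align}
  \label{eq:sum}
  \sum_{j,t}\Eb\bigl[R_{jt}^2\bigr]
  = d\Bigl(\sum_i w_i^4+3\sum_{i\ne l}w_i^2w_l^2\Bigr)
  = d\bigl(3-2\|w\|_4^4\bigr)\le 3d .
\end{align}
Summing \eqref{eq:cov} over $j$ and $t$ now gives the bound $3d\tau$.
Finally, $1-e^{-s}\le s$ implies
$2\tau\le s^2\le s^2(e^{-s}+s)\le C(\|v\|)$.
\end{proof}

This completes the proof of \eqref{eq:original}. For $n$ features, with or
without scaling, \citet[Corollary~10]{LSS} state the bound
$(4\tau+C(\|v\|))/n$. It also follows from Theorem~\ref{thm:main}, and the
term $C(\|v\|)$ can be deleted. To handle $S$ we separate lengths from
directions, as \citet{MSW} do for radial kernels.

\begin{corollary}
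  Let $W$ consist of $n/d$ independent copies of $V$, or of $SV$. In both
  cases the estimate \eqref{eq:estimate} is unbiased. Its variance is at
  most $3\tau/n$ in the first case and at most $4\tau/n$ in the second.
\end{corollary}

\begin{proof}
By independence it suffices to consider one block, and
Theorem~\ref{thm:main} settles the first case. For the second, put
$r_0=\|g\|$ and $y=Vv/r_0$. The length and direction of $g$ are independent,
so $r_0,r_1,\dots,r_d$ are iid and independent of $y$. The unscaled and
scaled sums are
\begin{align*}
  X=\sum_j\cos(r_0y_j) \quad\text{and}\quad X'=\sum_j\cos(r_jy_j).
\end{align*}
Given $y$, corresponding terms have the same distribution, and the terms of
$X'$ are independent. Thus $\Eb[X']=\Eb[X]$, and the law of total variance
gives
\[
  \var[X'] = \var\bigl[\Eb[X\mid y]\bigr]
  + \sum_j\Eb\bigl[\var[\psi_j\mid y]\bigr]
  \le \var[X]+\sum_j\var[\psi_j]\le 4d\tau . \qedhere
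\]
\end{proof}

\subsection{Sharpness}

Two examples show that the constant in Theorem~\ref{thm:main} cannot be
lowered, and that summing over pairs is essential when $\Pi$ is arbitrary.

\begin{remark}[Optimal Constant]
All terms of the series in \eqref{eq:cov} are nonnegative. Keeping only the
first gives a lower bound, and with \eqref{eq:sum} we obtain
\begin{align*}
  \tfrac12 s^2e^{-s}\bigl(3-2\|w\|_4^4\bigr)
  \;\le\; \frac1d\var\Bigl[\sum_j\psi_j\Bigr]
  \;\le\; \tau\bigl(3-2\|w\|_4^4\bigr).
\end{align*}
The ratio of the two bounds tends to $1$ as $s\to0$. Moreover
$\|w\|_4^4\ge1/d$, with equality for $w=d^{-1/2}(1,\dots,1)$. The supremum
of $\var[\sum_j\psi_j]/(d\tau)$ over $v\ne0$ is therefore exactly $3-2/d$,
whatever the distribution of $\Pi$.
\end{remark}

\begin{remark}[Role of the Permutation]
Let $d\ge2$, let $H$ be the symmetric Walsh--Hadamard matrix, and take
$\Pi=I$ and $w=2^{-1/2}(1,1,0,\dots,0)$. Then $u_i^2=1+b_1b_2H_{i1}H_{i2}$,
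and \eqref{eq:R} gives $R_{12}=b_1b_2$. Hence $\psi_1=\psi_2$ almost surely.
The estimate $\Eb[R_{jt}^2]=O(1/d)$ for $j\ne t$, on which the original proof
rests, fails here, while Theorem~\ref{thm:main} still holds. A permutation
can redistribute the squared correlations among the pairs, but it cannot
change their sum.
\end{remark}

\section{Summary}

The Fastfood variance theorem follows from three facts. The correlation of
two cosine features is at most the mean squared correlation of their
conditionally Gaussian arguments. These squared correlations add up to
$\|HBw\|_4^4$. A normalized sum of random signs has fourth moment at most
three. Together they show that an unscaled block of $d$ Fastfood features
has mean squared error at most three times that of $d$ independent features,
at every distance between the inputs.

\begin{thebibliography}{8}

\bibitem[Ailon and Chazelle(2009)]{AC}
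N.~Ailon and B.~Chazelle.
\newblock The fast Johnson--Lindenstrauss transform and approximate nearest
  neighbors.
\newblock \emph{SIAM Journal on Computing}, 39(1):302--322, 2009.

\bibitem[Choromanski and Sindhwani(2016)]{CS}
K.~Choromanski and V.~Sindhwani.
\newblock Recycling randomness with structure for sublinear time kernel
  expansions.
\newblock In \emph{International Conference on Machine Learning}, 2016.
  arXiv:1605.09049.

\bibitem[Gebelein(1941)]{Geb}
H.~Gebelein.
\newblock Das statistische Problem der Korrelation als Variations- und
  Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung.
\newblock \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik},
  21(6):364--379, 1941.

\bibitem[Le et~al.(2014)Le, Sarl\'os, and Smola]{LSS}
Q.~V. Le, T.~Sarl\'os, and A.~J. Smola.
\newblock Fastfood: Approximate kernel expansions in loglinear time.
\newblock arXiv:1408.3060, 2014. Conference version in \emph{International
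  Conference on Machine Learning}, 2013.

\bibitem[Mahabadi et~al.(2026)Mahabadi, Silwal, and Wagner]{MSW}
S.~Mahabadi, S.~Silwal, and T.~Wagner.
\newblock Random Fourier features in near-linear time.
\newblock arXiv:2610.14751, 2026.

\bibitem[Nourdin et~al.(2019)Nourdin, Peccati, and Yang]{NPY}
I.~Nourdin, G.~Peccati, and X.~Yang.
\newblock Berry--Esseen bounds in the Breuer--Major CLT and Gebelein's
  inequality.
\newblock \emph{Electronic Communications in Probability}, 24, 2019.
  arXiv:1812.08838.

\bibitem[Rahimi and Recht(2008)]{RR}
A.~Rahimi and B.~Recht.
\newblock Random features for large-scale kernel machines.
\newblock In \emph{Advances in Neural Information Processing Systems 20},
  2008.

\bibitem[Wagner(2026)]{Wag}
T.~Wagner.
\newblock New bounds for kernel sums via fast spherical embeddings.
\newblock arXiv:2605.01263, 2026.

\end{thebibliography}

\end{document}
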